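\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{${}$\hfill\rule{2mm}{2mm}\medskip}

\begin{document}
\title{The price of local Lipschitz estimates\\ in an optimal first-order method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baes and B\"urgisser proposed to replace the Lipschitz constant $L$ in Nesterov's optimal method by the curvature measured along the latest step, truncated from below at $\kappa L$. They proved an error bound of order $1/T$ after $T$ iterations, against $1/T^2$ for the original method. We ask whether this loss is real, and whether a value of $\kappa$ close to $1$ prevents it.

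On compact sets with the Euclidean distance, we show that the worst-case error has the exact order $LD\,(1/T^2+(1-\kappa)^2/T)$, uniformly in $T$ and $\kappa$, where $D$ measures the squared size of the set. The upper bound holds for arbitrary estimates in $[\kappa L,L]$, and the lower bound is attained in dimension four. For small $\kappa$, the rate $1/T$ already occurs for convex quadratics on the unit square, and the method diverges exponentially on a nonnegative least-squares problem in two variables. We also give a counterexample to the bound stated for the safeguarded variant of the method, and a safeguard for which that bound holds.
\end{abstract}

\section{Introduction}

Optimal first-order methods minimize a smooth convex function up to an error $\OO(LD/T^2)$ in $T$ iterations, where $L$ is a Lipschitz constant of the gradient and $D$ measures the squared size of the feasible set \cite{Nes05}. Their steps are inversely proportional to $L$, which is often far larger than the curvature met by the iterates. Many schemes therefore work with local estimates of $L$, and they take precautions to keep the optimal rate. Backtracking strategies repeat a step until it is acceptable and adjust the averaging weights to the estimate \cite{Nes13,BCG,SGB}. Recent methods without line search limit the speed at which the estimate may decrease \cite{LL,SM}, and universal dual averaging schemes never let their regularization decrease \cite{AVCLM}.

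The most aggressive variant of the method of Baes and B\"urgisser \cite{BB} takes none of these precautions. It keeps Nesterov's weights and uses the curvature observed along the latest step, subject only to a floor $\kappa L$. The bound obtained for it in \cite{BB} is $\OO(LD/T)$, which led these authors to add a safeguard. However, this bound comes from replacing every term of a signed sum by its absolute value, and the sum remains small in most of their experiments. To our knowledge, nobody has examined whether the aggressive rule can really be slow. One might also expect a floor such as $\kappa=0.99$ to be harmless, since it changes the steps by about one percent.

We settle both points in this paper. With the Euclidean distance, the number of iterations that the rule needs in the worst case to reach an accuracy $\epsilon\leq LD$ is, up to absolute constants,
\[
\sqrt{\frac{LD}{\epsilon}}+(1-\kappa)^2\,\frac{LD}{\epsilon}.
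\]
Thus every fixed $\kappa<1$ destroys the optimal rate, which survives over $T$ iterations if and only if $1-\kappa=\OO(T^{-1/2})$. The analysis of \cite{BB} yields the factor $1-\kappa$ instead of its square, and would require $1-\kappa=\OO(1/T)$. Our upper bound holds for any sequence of estimates in $[\kappa L,L]$. In the worst case, measuring the curvature is therefore as bad as letting an adversary choose it.

For the small floors recommended in \cite{BB}, the failure appears on ordinary problems. We obtain the rate $1/T$ for quadratics in two variables on a square, and the same rate up to logarithms, for infinitely many $T$, for one fixed $C^\infty$ function on a cube. On the problem of minimizing $(y-2a-1)^2$ over $y,a\geq0$, the objective values grow exponentially.

The closest negative result that we know is due to Dai and Fletcher \cite{DF}. They showed that the projected version of the Barzilai--Borwein method \cite{BaBo}, which also uses the curvature of the previous step, can cycle on a box-constrained quadratic in two variables. The method studied here always converges on compact sets, so the issue is its rate. For the upper bound, we retain the squared gradient terms that the classical proof discards. This idea is known in the unconstrained case with constant steps; see for instance \cite{SDJS}. All our results concern the Euclidean distance. They show that the general $\OO(LD/T)$ bound of \cite{BB} is tight, but do not determine the worst case of the entropy setup used in its experiments.

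Section 2 recalls the method, states its exact worst-case rate, and discusses the safeguard. Section 3 treats the least-squares examples. The proofs of the two main bounds are longer and are given in the appendices.

\section{The complexity of the adaptive method}

In this section, we describe the method of \cite{BB} in the Euclidean case and study its two rules for choosing the local constants.

\subsection{General algorithm}

Consider the problem $f^*=\min_{x\in Q}f(x)$, where $Q\subset\R^n$ is closed and convex and the minimum is attained at a point $x^*$. The function $f$ is convex, and its gradient is $L$-Lipschitz continuous on $\R^n$ for the Euclidean norm. We fix $x_0\in Q$, write $\Pi_Q$ for the projection on $Q$, and set
\[
d(x):=\tfrac12\|x-x_0\|^2,\qquad D:=\sup_{x\in Q}d(x),\qquad
V_f(u,x):=f(u)-f(x)-\la\nabla f(x),u-x\ra .
\]
We use Nesterov's weights, together with an abbreviation $\rho_t$:
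\[
\gamma_t:=\frac{t+1}2,\quad \Gamma_t:=\sum_{k=0}^t\gamma_k=\frac{(t+1)(t+2)}4,\quad
\tau_t:=\frac2{t+3},\quad \rho_t:=\frac{t+1}{t+2}.
\]
Let $g_t:=\nabla f(x_t)$ and $s_t:=\sum_{k=0}^t\gamma_kg_k$. Starting with $L_0:=L$ and $u_0:=z_0$, Algorithm 1 of \cite{BB} computes, for $t\geq0$,
\begin{equation}\label{eq:alg}
\begin{aligned}
z_t&=\Pi_Q(x_0-s_t/L_t), & x_{t+1}&=\tau_tz_t+(1-\tau_t)u_t,\\
\hat x_{t+1}&=\Pi_Q(z_t-\gamma_{t+1}g_{t+1}/L_t),\quad & u_{t+1}&=\tau_t\hat x_{t+1}+(1-\tau_t)u_t.
\end{aligned}
\end{equation}
The choice $L_t\equiv L$ gives a method of Nesterov \cite{Nes05}. The output is an average:
\begin{equation}\label{eq:avg}
\Gamma_tu_t=\gamma_0u_0+\sum_{k=1}^t\gamma_k\hat x_k.
\end{equation}

\subsection{The aggressive setting}

Fix $0<\kappa\leq1$. The \emph{aggressive rule} (Alternative 1 in \cite{BB}) chooses, for $t\geq1$,
\begin{equation}\label{eq:rule}
L_t:=\max\{\bar L_t,\kappa L\},\qquad \bar L_t:=\frac{2V_f(u_t,x_t)}{\|u_t-x_t\|^2}\leq L.
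\end{equation}
We put $\bar L_t:=0$ if $u_t=x_t$; this never happens in our examples. Our first result does not depend on how the constants are chosen. It is proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
Let $Q$ be compact, and let $L_t\in[\kappa L,L]$ be arbitrary for $t\geq1$. Then, for every $T\geq0$,
\[
f(u_T)-f^*\leq\frac{4L\left(d(x^*)+41(1-\kappa)^2DT\right)}{(T+1)(T+2)}.
\]
\end{thm}

The second term cannot be improved for the aggressive rule, as we prove in Appendix \ref{app:lower}.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $0<\kappa<1$ and $T\geq1$, there is an instance on a four-dimensional polytope for which Rule (\ref{eq:rule}) gives
\[
f(u_T)-f^*\geq c\,(1-\kappa)^2\,\frac{LD}{T}.
\]
\end{thm}

Let $\mathcal E(T,\kappa)$ be the supremum of $(f(u_T)-f^*)/(LD)$ under Rule (\ref{eq:rule}), taken over all instances with $0<D<\infty$ in all dimensions.

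\begin{cor}
There are absolute constants $c,C>0$ such that, for all $T\geq1$ and $0<\kappa\leq1$,
\[
c\left(\frac1{T^2}+\frac{(1-\kappa)^2}{T}\right)\leq\mathcal E(T,\kappa)\leq C\left(\frac1{T^2}+\frac{(1-\kappa)^2}{T}\right).
\]
\end{cor}

\pf Given the two theorems, we only need a lower bound of order $1/T^2$ when $\kappa\geq1/2$. Take $Q=[0,1]$, $x_0=1$, $L=1$, and $f(x)=x/(4\Gamma_T)$. Then $u_0\geq1/2$ and $\hat x_t=1-\Gamma_t/(4\Gamma_TL_{t-1})\geq1/2$ for $1\leq t\leq T$. By (\ref{eq:avg}), $f(u_T)-f^*\geq1/(8\Gamma_T)$.
\qed

Two effects lie behind Theorem \ref{thm:lower}. First, a change of $L_t$ rescales the whole sum $s_t$, so that $z_t$ jumps even when the method has almost converged. The jump alters the direction of the next step, and hence the next estimate, which can sustain an oscillation of amplitude proportional to $1-\kappa$. Second, the sum $s_t$ holds $z_t$ on the optimal face, whereas $\hat x_{t+1}$ only sees the latest gradient and leaves the face at every other step. These departures do not cancel in (\ref{eq:avg}).

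\subsection{The hybrid setting}

The hybrid rule (Alternative 2 in \cite{BB}) has a parameter $\alpha>0$. It follows (\ref{eq:rule}) as long as
\begin{equation}\label{eq:test}
\sum_{k=0}^{t-1}(L_k-L_{k+1})\left(d(z_{k+1})-\tfrac12\|z_k-\hat x_{k+1}\|^2\right)\leq\alpha Ld(x^*).
\end{equation}
At the first failure, it returns to the constant $L$ for good and recomputes $z_t$. The guarantee stated in the arXiv version of \cite{BB} is
\begin{equation}\label{eq:claim}
f(u_T)-f^*\leq(1+\alpha)Ld(x^*)/\Gamma_T.
\end{equation}
However, the return to $L$ adds one more term to the sum in (\ref{eq:test}). On a compact set this term is at most $4LD$, so the order $LD/T^2$ is unaffected. In general it cannot be neglected.

\begin{prop}
For $\alpha>0$ and $0<\kappa\leq1/4$, there is a strongly convex quadratic on $Q=\R^2$ for which the hybrid rule gives
\[
f(u_2)-f^*\geq\frac{\min\{1,\alpha\}}{288\,\kappa}\,Ld(x^*).
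\]
\end{prop}

\pf Put $\eta:=\frac12\min\{1,\sqrt\alpha\}$, $\lambda:=\eta\kappa$, and $h:=\lambda\sqrt\kappa$. Take $x_0=0$, $L=1$, and $f(y,a)=\frac\lambda2(y-1)^2+\frac12(a-h)^2$, so that $\frac12\leq d(x^*)\leq1$. We find $g_1=-(\lambda(1-\lambda/2),h/2)$. As $\bar L_1$ is the Rayleigh quotient of the Hessian at $g_1$, we have $\bar L_1\leq\lambda+4\kappa/9<\kappa$. Hence $L_1=\kappa$ and $z_1=(\lambda(3-\lambda)/2,h)/\kappa$. Since $d(z_1)\leq2\eta^2\leq\alpha/2$, Condition (\ref{eq:test}) holds for $t=1$. The second coordinate of $u_1$ is $5h/6$, so that of $u_2-x^*$ is
\[
h\left(\frac1{2\kappa}-\frac7{12}\right)\left(1-\frac3{4\kappa}\right).
\]
Its absolute value is at least $h/(6\kappa^2)$, which gives $f(u_2)-f^*\geq\eta^2/(72\kappa)$.
\qed

The bound (\ref{eq:claim}) can be recovered by testing Nesterov's invariant itself, a device used for instance in \cite{KV}. With $M:=(1+\alpha)L$, check after computing $u_t$ whether
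\begin{equation}\label{eq:cert}
\Gamma_tf(u_t)\leq\min_{x\in Q}\Big\{\sum_{k=0}^t\gamma_k\big(f(x_k)+\la g_k,x-x_k\ra\big)+Md(x)\Big\}.
\end{equation}
If not, set $L_{t-1}:=M$ and recompute $z_{t-1}$, $x_t$, $\hat x_t$, and $u_t$. In both cases, continue with Rule (\ref{eq:rule}). Inequality (\ref{eq:cert}) holds for $t=0$. Lemma \ref{lem:step}, applied with the Lipschitz constant $M$, shows that a recomputed step preserves it. It therefore holds for all $t$, and taking $x=x^*$ gives (\ref{eq:claim}). This safeguard uses at most two gradients per iteration and does not require $d(x^*)$.

\section{An application in bound-constrained least squares}

We now show that, for small floors, the aggressive rule fails on very simple problems.

\subsection{Problem description}

Write $x=(y,a,b)$. Let $(\mu,\nu)$ be $(2,1)$ or $(1,2)$, and put $\beta:=\mu^2/5$. For $\varepsilon\geq0$ and $0\leq\theta\leq1$, consider
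\begin{equation}\label{eq:family}
f(x):=\tfrac1{10}w(x)^2+\varepsilon a+\theta\varphi(b),\qquad w(x):=\mu y-\nu a-\theta b-1,
\end{equation}
where $\varphi(b):=\int_0^be^{-1/r}dr$ for $b>0$ and $\varphi(b):=0$ otherwise. The function $\varphi$ is $C^\infty$ with $0\leq\varphi''\leq4/e^2$, so we may take $L=1+\theta$. When $\theta=0$, the variable $b$ stays at zero and we drop it. We start from $x_0=0$ and, for the moment, let $Q$ be the nonnegative orthant. Then $f^*=0$.

\subsection{Applying the aggressive rule}

Introduce the scalars
\[
X_t:=\tfrac{t+2}2w(x_t),\quad U_t:=\tfrac{t+2}2w(u_t),\quad Z_t:=w(z_t),\quad S_t:=-\sum_{k=0}^tP_k,
\]
where $P_t:=\gamma_tw(x_t)=\rho_tX_t$. As long as the numbers $S_t$ are nonnegative, the projections in (\ref{eq:alg}) are explicit. We have $z_t=(\mu S_t/(5L_t),0,0)$ and
\begin{equation}\label{eq:move}
\hat x_t-z_{t-1}=\frac1{5L_{t-1}}\Big(-\mu P_t,\ (\nu P_t-5\varepsilon\gamma_t)_+,\ \theta\big(P_t-5\gamma_t\varphi'(b(x_t))\big)_+\Big).
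\end{equation}
Define $\phi_t$ by $w(\hat x_t)-w(z_{t-1})=-\phi_tP_t/L_{t-1}$. The method becomes
\begin{equation}\label{eq:rec}
\begin{aligned}
X_t&=Z_{t-1}+\rho_{t-1}U_{t-1},\qquad & S_t&=S_{t-1}-\rho_tX_t,\\
U_t&=(1-\phi_t\rho_t/L_{t-1})X_t, & Z_t&=\beta S_t/L_t-1,
\end{aligned}
\end{equation}
with $S_0=1/2$ and $U_0=Z_0$. The quadratic part of $f$ contributes its Rayleigh quotient at the vector (\ref{eq:move}) to $\bar L_t$, and the term $\theta\varphi$ contributes at most $\theta$. If $\kappa L\leq\beta$, this gives the following rules for $t\geq1$.
\begin{enumerate}
\item[(a)] If $X_t<0$, only $y$ moves, and $\phi_t=L_t=\beta$.
\item[(b)] If $X_t>0$ and $\varepsilon=\theta=0$, then $\phi_t=L_t=1$.
\item[(c)] If $X_t\geq1/10$, then $\phi_t$ and $L_t$ are $1+\OO(\theta+\varepsilon\gamma_t)$, with an absolute constant.
\end{enumerate}
Table \ref{tab} lists the first iterates.

\begin{table}[h]
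\centering
\begin{tabular}{|c||rrrr||rrrr|}
\hline
&\multicolumn{4}{c||}{$\beta=4/5$}&\multicolumn{4}{c|}{$\beta=1/5$}\\
$t$&0&1&2&3&0&1&2&3\\
\hline
$X_t$&$-1$&$-0.9$&$-0.18$&$0.20125$&$-1$&$-1.35$&$-0.38$&$0.61375$\\
$S_t$&$0.5$&$1.1$&$1.235$&$1.074$&$0.5$&$1.4$&$1.685$&$1.194$\\
$U_t$&$-0.6$&$-0.42$&$-0.045$&$0$&$-0.9$&$-1.17$&$-0.095$&$-1.84125$\\
$Z_t$&$-0.6$&$0.1$&$0.235$&$-0.1408$&$-0.9$&$0.4$&$0.685$&$-0.7612$\\
\hline
\end{tabular}
\caption{Exact values given by (\ref{eq:rec}) for $\varepsilon=\theta=0$ and $\kappa\leq\beta$.}\label{tab}
\end{table}

\subsubsection{Slow convergence on a box}

\begin{lem}\label{lem:cycle}
Let $(\mu,\nu)=(2,1)$ and $\kappa\leq3/4$. There is an absolute constant $0<\eta\leq1/200$ such that, if $\theta\leq\eta$ and $\varepsilon\gamma_T\leq\eta$, the following holds for $t\leq T$. We have $0\leq S_t\leq2$. Moreover, $X_t\geq1/10$ for odd $t\geq3$, and $X_t<0$ for all other $t$.
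\end{lem}

\pf Assume first that $\varepsilon=\theta=0$. We show by induction that, for odd $t\geq3$, we have $X_t\geq1/10$ and
\[
(Z_t,U_t)\in\mathcal R:=[-0.2,-0.1]\times[-0.08,0.01].
\]
For $t=3$, see Table \ref{tab}. Let the claim hold for $t$, and put $\rho':=\rho_{t+1}\geq5/6$ and $\rho'':=\rho_{t+2}\geq6/7$. Then $S_t=\frac54(1+Z_t)\in[1,1.125]$ and $X_{t+1}\in[-0.28,-0.09]$, so that $1\leq S_{t+1}\leq1.41$. By (a),
\[
U_{t+1}=(1-\tfrac45\rho')X_{t+1},\qquad Z_{t+1}=\tfrac14+\tfrac54Z_t-\rho'X_{t+1}.
\]
Consequently, $-\rho'U_{t+1}\in[0.018,0.078]$ and
\[
X_{t+2}=\tfrac14+\left(\tfrac54-\tfrac45\rho'^2\right)Z_t-\tfrac45\rho'^2\rho_tU_t\in[0.103,0.269].
\]
By (b), we obtain
\begin{align*}
U_{t+2}&=(1-\tfrac54\rho'')X_{t+2}\in[-0.068,0],\\
Z_{t+2}&=-\tfrac15+\tfrac45\big((1-\rho'')X_{t+2}-\rho'U_{t+1}\big)\in[-0.186,-0.106].
\end{align*}
Thus two steps map $\mathcal R$ into a fixed compact subset of its interior.

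In the general case, $L_0=1+\OO(\eta)$ and we use (c) in place of (b). The entries of the table change by $\OO(\eta)$. In the inductive step, $L_t=1+\OO(\eta)$ changes $X_{t+2}$ by $\OO(\eta)$, uniformly in $t$ and in $(Z_t,U_t)\in\mathcal R$. For small $\eta$, we still have $X_{t+2}\geq1/10$, so (c) applies again, and $(Z_{t+2},U_{t+2})$ also changes by $\OO(\eta)$. It therefore stays in $\mathcal R$.
\qed

Under the assumptions of the lemma, $L_t\geq4/5$ and $P_t\leq S_{t-1}\leq2$. Hence all the points $z_t$ and $\hat x_t$ lie in the unit cube, and \emph{the iterates do not change if we replace the orthant by this cube}. For odd $t\geq3$, we also have $P_t\geq0.08$ and $L_{t-1}=4/5$.

\begin{thm}
Let $\kappa\leq3/4$ and $x_0=0$. There is an absolute constant $c>0$ such that Rule (\ref{eq:rule}) behaves as follows.
\begin{enumerate}
\item For $T\geq1$ and $f(y,a)=\frac1{10}(2y-a-1)^2+\eta a/T$ on $[0,1]^2$,
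\[\min_{0\leq t\leq T}f(u_t)-f^*\geq c/T.\]
\item For the fixed $C^\infty$ function $f(y,a,b)=\frac1{10}(2y-a-\eta b-1)^2+\eta\varphi(b)$ on $[0,1]^3$,
\[f(u_T)-f^*\geq c/(T\ln^2T)\qquad\text{for infinitely many }T.\]
\end{enumerate}
\end{thm}

\pf In the first case, (\ref{eq:move}) gives $a(\hat x_t)\geq(0.08-5\eta)/4\geq1/100$ for odd $t\geq3$. For $t\geq3$, these indices carry at least a quarter of the weight in (\ref{eq:avg}). Thus $a(u_t)\geq1/400$ and $f(u_t)\geq\eta/(400T)$. The points $u_0,u_1,u_2$ do not depend on $T$, and $w$ does not vanish there by Table \ref{tab}.

In the second case, Lemma \ref{lem:cycle} holds for all $T$. Suppose that $\gamma_t\varphi'(b(x_t))\leq1/200$ for all large $t$. Then $b(\hat x_t)\geq\eta/100$ for all large odd $t$. By (\ref{eq:avg}), the numbers $b(u_t)$ and $b(x_{t+1})=(1-\tau_t)b(u_t)$ are eventually bounded away from zero. Hence $\gamma_t\varphi'(b(x_t))\to\infty$, a contradiction. As $b(u_t)\geq b(x_t)$, we conclude that $b:=b(u_T)$ satisfies $e^{-1/b}>1/(100(T+1))$ for infinitely many $T$. Comparing derivatives shows that $\varphi(b)\geq b^2e^{-1/b}/3$ on $(0,1]$, and the claim follows.
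\qed

\subsubsection{Divergence on the orthant}

Exchanging the two coefficients makes the oscillation grow.

\begin{thm}
Let $\kappa\leq1/5$, $x_0=0$, $L=1$, and $f(y,a)=\frac1{10}(y-2a-1)^2$ on $Q=\R^2_{\geq0}$. There is a constant $c>0$ such that Rule (\ref{eq:rule}) gives $f(u_T)-f^*\geq c\,(5/4)^T$ for all $T\geq0$.
\end{thm}

\pf Here $\beta=1/5$. For odd $t\geq3$, we show that $X_t$, $\sigma_t:=S_t-1$, and $W_t:=-X_{t+1}$ are positive. Table \ref{tab} gives $X_3>0$, $\sigma_3=0.194$, and $W_3=2.2342$. Let the claim hold for $t$, and define $\rho',\rho''$ as above. By (a), we have $Z_{t+1}=\sigma_t+\rho'W_t$ and $U_{t+1}=-(1-\rho'/5)W_t$, so that
\[
X_{t+2}=\sigma_t+\tfrac15\rho'^2W_t\geq\sigma_t+\tfrac5{36}W_t>0.
\]
From $\sigma_{t+2}=\sigma_t+\rho'W_t-\rho''X_{t+2}$, we get $\frac23W_t\leq\sigma_{t+2}\leq\sigma_t+W_t$. By (b),
\[
W_{t+2}=\rho''(5\rho''-1)X_{t+2}+\frac{4-\sigma_{t+2}}5
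\geq2.8\left(\sigma_t+\tfrac5{36}W_t\right)-\frac{\sigma_t+W_t}5\geq2.6\,\sigma_t.
\]
This completes the induction and shows that $W_{t+4}\geq1.7\,W_t$. Both $|U_{t+1}|$ and $|U_{t+2}|=(5\rho''-1)X_{t+2}$ are at least $0.4\,W_t$. The result follows, since $f(u_T)=\frac25U_T^2/(T+2)^2$, no $U_T$ vanishes, and $\sqrt{1.7}>5/4$.
\qed

We do not know whether divergence on an unbounded set is possible for every $\kappa<1$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

After scaling and translating, we may assume that $L=1$ and $x_0=0$. We measure progress with the fixed constant $1$, whatever the method uses. Let $\ell_t(x):=f(x_t)+\la g_t,x-x_t\ra$ and
\[
\psi_t:=\min_{x\in Q}\Big\{\sum_{k=0}^t\gamma_k\ell_k(x)+d(x)\Big\},\qquad G_t:=\Gamma_tf(u_t)-\psi_t.
\]
The minimum is attained at $\zeta_t:=\Pi_Q(-s_t)$. We have $G_0\leq0$, because $u_0=\zeta_0$, $\gamma_0\leq1$, and $f(u_0)\leq\ell_0(u_0)+d(u_0)$. By convexity, $\psi_T\leq\Gamma_Tf^*+d(x^*)$. It thus suffices to prove that $G_T\leq41(1-\kappa)^2DT$.

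Define
\begin{gather*}
e_t:=\hat x_t-z_{t-1},\qquad r_t:=\zeta_t-\hat x_t,\qquad \xi_t:=z_t-\zeta_t,\qquad n_t:=-\gamma_tg_t-L_{t-1}e_t,\\
A_t:=\tfrac12\|e_t\|^2-\Gamma_tV_f(u_t,x_t),\qquad B_t:=\Gamma_tV_f(u_t,x_{t+1})\geq0.
\end{gather*}
The vector $n_t$ belongs to the normal cone of $Q$ at $\hat x_t$. Since $u_t-x_t=e_t/\gamma_{t+1}$ and $\Gamma_t/\gamma_{t+1}^2=\rho_t\leq1$, we also have $A_t\geq0$. The first lemma does not need $Q$ to be bounded.

\begin{lem}\label{lem:step}
For $t\geq1$,
\[
G_t-G_{t-1}\leq-A_t-B_{t-1}-\tfrac12\|r_t\|^2-(1-L_{t-1})\la e_t,r_t\ra-\la\xi_{t-1},r_t+e_t\ra.
\]
In particular, $G_t\leq G_{t-1}$ if $L_{t-1}=1$.
\end{lem}

\pf As $\Gamma_tu_t=\Gamma_{t-1}u_{t-1}+\gamma_t\hat x_t$ and $\ell_t$ is affine,
\[
\Gamma_tf(u_t)-\Gamma_{t-1}f(u_{t-1})=\gamma_t\ell_t(\hat x_t)+\tfrac12\|e_t\|^2-A_t-B_{t-1}.
\]
By strong convexity of $d$ and the identity $\zeta_t-\zeta_{t-1}=r_t+e_t+\xi_{t-1}$,
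\[
\psi_t-\psi_{t-1}\geq\gamma_t\ell_t(\zeta_t)+\tfrac12\|r_t+e_t+\xi_{t-1}\|^2.
\]
Finally, $\gamma_t(\ell_t(\hat x_t)-\ell_t(\zeta_t))=\la n_t+L_{t-1}e_t,r_t\ra\leq L_{t-1}\la e_t,r_t\ra$. Subtract the second display from the first and expand the square. If $L_{t-1}=1$, then $\xi_{t-1}=0$.
\qed

Put $R:=\sqrt{2D}$ and $\omega:=(1-\kappa)R$. Clearly, $\|e_t\|\leq2R$. The vector $-s_t-L_tz_t$ is normal to $Q$ at $z_t$, so that $z_t=\Pi_Q(-s_t+(1-L_t)z_t)$. This implies $\|\xi_t\|\leq\omega$, and Lemma \ref{lem:step} yields
\begin{equation}\label{eq:G}
G_t-G_{t-1}\leq-A_t-B_{t-1}-\tfrac12\|r_t\|^2+3\omega\|r_t\|+\|\xi_{t-1}\|\,\|e_t\|.
\end{equation}
The last term is only of first order in $\omega$. The next lemma shows that a long step must be preceded by a large negative term in (\ref{eq:G}).

\begin{lem}\label{lem:diss}
Let $t\geq1$ and $q_t:=\gamma_{t+1}(g_{t+1}-g_t)-e_t$. Then
\[
A_t+B_t\geq\frac{\|q_t\|^2}6+\frac{\|e_t\|^2}{2(t+2)},\qquad
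\|e_{t+1}\|\leq\|r_t\|+2\|q_t\|+\frac{2\|e_t\|}{t+1}+5\omega.
\]
\end{lem}

\pf If a differentiable function $F$ satisfies $0\leq V_F(u,x)\leq\frac12\|u-x\|^2$ on $\R^n\times\R^n$, then $V_F(u,x)\geq\frac12\|\nabla F(u)-\nabla F(x)\|^2$; see Theorem 2.1.5 in \cite{Nes04}. We apply this to $f$ and to $d-f$. As $A_t=\frac12(1-\rho_t)\|e_t\|^2+\Gamma_tV_{d-f}(u_t,x_t)$, we get
\begin{align*}
A_t+B_t-\frac{\|e_t\|^2}{2(t+2)}
&\geq\frac{\Gamma_t}2\left(\Big\|\frac{e_t}{\gamma_{t+1}}-\nabla f(u_t)+g_t\Big\|^2+\|\nabla f(u_t)-g_{t+1}\|^2\right)\\
&\geq\frac{\Gamma_t}{4\gamma_{t+1}^2}\|q_t\|^2\geq\frac{\|q_t\|^2}6.
\end{align*}

If $\kappa<1/2$, the second claim follows from $\|e_{t+1}\|\leq2R\leq4\omega$. Let $\kappa\geq1/2$. The definitions of $q_t$ and $n_t$ give
\[
\gamma_{t+1}g_{t+1}=-\frac{n_t}{\rho_t}+q',\qquad q':=q_t+\Big(1-\frac{L_{t-1}}{\rho_t}\Big)e_t,\qquad
\|q'\|\leq\|q_t\|+2\omega+\frac{\|e_t\|}{t+1}.
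\]
With $v:=n_t/(\rho_tL_t)$, we have $\Pi_Q(\hat x_t+v)=\hat x_t$. The map $\mathrm{Id}-\Pi_Q$ is nonexpansive. Comparing its values at $z_t+v$ and $\hat x_t+v$, we obtain
\[
\|\Pi_Q(z_t+v)-z_t\|\leq\|z_t-\hat x_t\|\leq\|r_t\|+\omega.
\]
Since $\hat x_{t+1}=\Pi_Q(z_t+v-q'/L_t)$, it follows that $\|e_{t+1}\|\leq\|r_t\|+\omega+2\|q'\|$.
\qed

Sum (\ref{eq:G}) over $1\leq t\leq T$. Using $\xi_0=0$, $A_T\geq0$, $B_0\geq0$, and Lemma \ref{lem:diss}, we find
\begin{align*}
G_T\leq{}&\sum_{t=1}^T\Big(4\omega\|r_t\|-\frac{\|r_t\|^2}2\Big)\\
&+\sum_{t=1}^{T-1}\left[\Big(2\omega\|q_t\|-\frac{\|q_t\|^2}6\Big)+\Big(\frac{2\omega\|e_t\|}{t+1}-\frac{\|e_t\|^2}{2(t+2)}\Big)+5\omega^2\right].
\end{align*}
The three parentheses are at most $8\omega^2$, $6\omega^2$, and $\frac32\omega^2$. Hence $G_T\leq\frac{41}2\omega^2T=41(1-\kappa)^2DT$.
\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

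Let $\theta>0$ be a sufficiently small absolute constant. The constants hidden in $\OO(\cdot)$ below do not depend on $\theta$, $\kappa$, $t$, or $T$. Put
\[
\delta:=\min\{1-\kappa,\theta^2/2\},\qquad \varepsilon:=\frac{\theta^2\delta}{T+1},\qquad \beta:=1-\theta^2,\qquad Z_0:=-\tfrac23\delta.
\]
The oscillation takes place in three variables $x=(y,a,b)$. Define
\[
v:=(\sqrt\beta,0,\theta),\qquad F(x):=\tfrac12\la v,x\ra^2+\varepsilon a,\qquad K:=\{x:\ a\geq\max\{0,b\}\}.
\]
For $a\leq0$, the projection on the cone $K$ is
\begin{equation}\label{eq:proj}
\Pi_K(y,a,b)=\begin{cases}(y,0,b)&\text{if }b\leq0,\\ (y,0,0)&\text{if }0\leq b\leq-a,\\ \big(y,\frac{a+b}2,\frac{a+b}2\big)&\text{if }b\geq-a.\end{cases}
\end{equation}

A fourth variable $r$ serves only to prescribe the first gradient, so that the oscillation starts at once. Set
\[
\pi:=(Z_0/\sqrt\beta,-2,1),\qquad \bar x:=(-1/\sqrt\beta,\bar b,\bar b),\qquad \bar b:=(1+2Z_0+2\theta)/\theta\in(0,2/\theta).
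\]
Then $\bar x\in K$ and $\la v,\bar x\ra=2\la v,\pi\ra$. Hence $q:=2(\bar x-\pi)-\nabla F(\bar x)$ is orthogonal to $v$. With $h:=1+\|q\|^2$, $m:=\|q\|(1+\|\bar x\|)$, and $\bar r:=h+m-\la q,\bar x\ra>0$, our instance is
\[
f(x,r):=F(x)+2\bar rr+\frac1{2h}\big(\la q,x\ra+r-m\big)_+^2,\qquad x_0:=(\bar x,\bar r).
\]
The vectors $(v,0)$ and $(q,1)/\sqrt h$ are orthonormal, so $f$ is convex and we may take $L=1$. We run the method on $K\times\R_{\geq0}$, where $f^*=f(0)=0$, and truncate this set at the end.

By construction, $s_0=(\bar x-\pi,\bar r+\frac12)$. As $\partial_rf>0$, all points other than $x_0$ have $r=0$, and we drop this coordinate. On the unit ball of $\R^3$, the last term of $f$ and its gradient vanish. As long as $x_1,\dots,x_t$ lie in this ball, we therefore have
\begin{equation}\label{eq:z}
L_tz_t=\Pi_K\Big(\pi-(1-L_t)\bar x-\sigma_tv-\varepsilon(\Gamma_t-\Gamma_0)(0,1,0)\Big),\qquad \sigma_t:=\sum_{k=1}^tP_k.
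\end{equation}
Here $X_t$, $U_t$, $Z_t$, and $P_t=\rho_tX_t$ are defined as in Section 3, with $w(x):=\la v,x\ra$. In particular, $X_{t+1}=Z_t+\rho_tU_t$.

Put $Y_t:=(-1)^tX_t/\delta$. We say that \emph{Property $(\mathcal J_t)$ holds} if $z_t$ lies on the $y$-axis and
\[
L_tZ_t=Z_0+1-L_t-\beta\sigma_t,\qquad \tfrac15\leq Y_{t+1}\leq\tfrac{11}{10}.
\]
Property $(\mathcal J_0)$ holds, since $u_0=z_0=\Pi_K(\pi)=(Z_0/\sqrt\beta,0,0)$ and $X_1=\frac32Z_0=-\delta$.

\begin{lem}\label{lem:osc}
For $1\leq t\leq T$, Property $(\mathcal J_t)$ holds, $\|z_{t-1}\|\leq3\delta$, $\|\hat x_t\|\leq5\delta$, and $U_t=(1-\rho_t+\OO(\theta^2))X_t$. If $t$ is even, then $L_t=1$. If $t$ is odd, then $1-L_t=\delta(1+\OO(\theta))$ and $a(\hat x_t)\geq\theta\delta/40$.
\end{lem}

\pf Assume the statements for all smaller indices. Then $|X_t|$ and $|U_{t-1}|$ are at most $1.1\,\delta$. Hence $|Z_{t-1}|\leq2.2\,\delta$ and $\|z_{t-1}\|\leq3\delta$. The point $x_t$ is a convex combination of points of norm at most $5\delta$, so it lies in the unit ball, and $\gamma_tg_t=P_tv+(0,\varepsilon\gamma_t,0)$. We have $\delta/10\leq|P_t|\leq1.1\,\delta$, $\varepsilon\gamma_t\leq\theta^2\delta$, and $L_{t-1}=1+\OO(\theta^2)$. This gives $\|\hat x_t\|\leq5\delta$, and $u_t$ also lies in the unit ball. With $e_t:=\hat x_t-z_{t-1}$, it follows that
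\[
\bar L_t=\la v,e_t\ra^2/\|e_t\|^2,\qquad U_t=X_t+\la v,e_t\ra.
\]

If $t$ is even, then $P_t>0$. The first case of (\ref{eq:proj}) gives $e_t=-P_tv/L_{t-1}$, so that $L_t=1$. If $t$ is odd, then $P_t<0$, and the third case gives
\[
e_t=\frac{|P_t|}{L_{t-1}}(\sqrt\beta,\chi,\chi),\qquad \chi:=\frac12\Big(\theta-\frac{\varepsilon\gamma_t}{|P_t|}\Big)=\frac\theta2(1+\OO(\theta)).
\]
Thus $a(\hat x_t)\geq\theta\delta/40$ and
\[
\bar L_t=\frac{(\beta+\theta\chi)^2}{\beta+2\chi^2}=1-\frac{\theta^2}2(1+\OO(\theta)).
\]
Therefore $1-L_t=\min\{1-\kappa,1-\bar L_t\}=\delta(1+\OO(\theta))$. In both cases, $\la v,e_t\ra=-P_t(1+\OO(\theta^2))$, which proves the formula for $U_t$.

It remains to verify $(\mathcal J_t)$. The equation in $(\mathcal J_{t-1})$ gives $\sigma_{t-1}=\OO(\delta)$, hence $\sigma_t=\OO(\delta)$. Also, $0\leq(1-L_t)\bar b=\OO(\theta)$. The point projected in (\ref{eq:z}) thus has $a\leq-2$ and $b=1+\OO(\theta)$. By the second case of (\ref{eq:proj}), $z_t$ lies on the $y$-axis and the equation in $(\mathcal J_t)$ holds. In particular, $Z_t=\OO(\delta)$. Subtracting the equations for $t$ and $t-1$, we get
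\[
Z_t-Z_{t-1}=L_{t-1}-L_t-\rho_tX_t+\OO(\theta^2\delta).
\]
With $Z_{t-1}=X_t-\rho_{t-1}U_{t-1}$, this yields
\[
X_{t+1}=(-1)^{t+1}\delta+(1-\rho_t^2)X_t-\rho_{t-1}U_{t-1}+\OO(\theta\delta).
\]
For $t=1$, we find $Y_2=\frac79+\OO(\theta)$. For $t\geq2$, we find
\[
Y_{t+1}=1-(1-\rho_t^2)Y_t-\rho_{t-1}(1-\rho_{t-1})Y_{t-1}+\OO(\theta).
\]
The two coefficients lie in $[0,\frac7{16}]$ and $[0,\frac29]$, so $Y_{t+1}$ is within $\OO(\theta)$ of $[0.27,1]$. All hidden constants were derived from the explicit numerical bounds of the induction hypothesis, so they do not grow with $t$. For small $\theta$, Property $(\mathcal J_t)$ follows.
\qed

Now fix $\theta$. There is an absolute constant $N\geq1$ with $x_0\in[-N,N]^4$. Let $Q:=(K\times\R_{\geq0})\cap[-N,N]^4$, so that $D\leq8N^2$. By Lemma \ref{lem:osc}, every projection used to compute $u_T$ lies in $Q$. The method therefore produces the same point $u_T$ on this polytope. The odd indices carry at least a third of the weight in (\ref{eq:avg}), and $a\geq0$ on $Q$. Hence
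\[
f(u_T)-f^*\geq\varepsilon\,a(u_T)\geq\frac{\theta^3\delta^2}{120(T+1)}.
\]
As $\delta\geq\theta^2(1-\kappa)/2$, the theorem is proved.
\qed

\end{document}
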